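\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\Prob}[1]{{\bf Pr}\left[#1\right]}
\newcommand{\Mean}[1]{{\mathbb E}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\title{AntiBenford Subgraphs Revisited:\\ An Elementary Proof of Uniform Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benford's law predicts how often each leading digit occurs among financial amounts. Chen and Tsourakakis proved that if the edge weights of an $n$-node network follow this law independently, then with high probability every induced subgraph of average degree at least $C_\epsilon\log n$ has all nine digit counts within a factor $1\pm\epsilon$ of their means. Their proof rests on the Chernoff bound. This note considers the following question:

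\begin{quotation}
How little probability theory is needed to rule out dense anomalous subgraphs in a network that obeys Benford's law?
\end{quotation}

We give a short self-contained proof, with the same constant $C_\epsilon$, that uses no concentration inequality, no exponential moments and no Markov inequality. It applies an idea of Jacob Bernoulli: sliding the atypical values of a count toward the mean makes each of them far more likely, while their total probability cannot exceed one.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An anomaly detector is useful only if ordinary data rarely trigger it. For financial amounts, a common model of ordinary data is Benford's law \cite{benford,newcomb}, which gives the leading digit $d\in\{1,\ldots,9\}$ probability $p_d=\log_{10}(1+1/d)$. Chen and Tsourakakis \cite{ct} built a detector for transaction networks on this model. It looks for {\em AntiBenford subgraphs}, which are groups of accounts that trade heavily with one another in amounts that fit the law badly.

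A network has exponentially many groups of accounts, so one may fear that some group will look anomalous by chance. The main theorem of their paper \cite[Theorem 2]{ct} excludes this for groups of large enough average degree. Its proof leaves the probabilistic work to the Chernoff bound, which suggests the following problem.

\begin{tcolorbox}
\begin{problem}
\normalfont
Suppose that the leading digits of the edge weights are independent samples from Benford's law. Prove from first principles, and with the degree threshold of \cite{ct}, that all dense induced subgraphs simultaneously have nearly their expected digit counts.
\end{problem}
\end{tcolorbox}

\noindent The idea of our solution is as follows. Consider a digit count with mean $\mu$. A value that is off by $\epsilon\mu$ can take about $\epsilon\mu/2$ unit steps toward $\mu$ and still be off by $\epsilon\mu/2$. Each of these steps multiplies its probability by at least $1+\epsilon/2$. For a dense set of $k$ nodes the total gain is at least $n^{3k}$, and there are at most $n^k$ such sets.

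The note offers two things.

\vspace{2mm}

$\bullet$ {\bf An elementary proof.} We derive the full theorem from one ratio of binomial probabilities, one injection and a union bound. The injection handles surpluses and deficits together.

\vspace{1mm}

$\bullet$ {\bf No loss of strength.} The degree threshold is unchanged, parallel edges are allowed, and $\epsilon$ may depend on $n$. An optional refinement also recovers the failure probability obtained in the original proof.

\vspace{2mm}

Section~\ref{sec:related} credits the ideas we use, Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:comparison} compares it with the existing arguments.

\section{Related Work}
\label{sec:related}

\spara{AntiBenford subgraphs} were introduced in \cite{ct}. The survey \cite{survey} places them among the applications of dense subgraph discovery. The argument in \cite{ct} is the only proof of the theorem that we know of in the literature. It applies the Chernoff bound to each node set and each digit, and then sums over the sets by size. We keep this last step, which is in the tradition of Erd\H{o}s's lower bound for Ramsey numbers \cite{erdos}.

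\spara{Proofs of the Chernoff bound.} The textbook derivation applies Markov's inequality to an exponential moment \cite{mu}. Mulzer \cite{mulzer} surveys it together with four alternatives: Chv\'atal's method, the method of Impagliazzo and Kabanets, an encoding argument, and a stability argument of Steinke and Ullman. The first three alternatives lead to a relative entropy bound, which needs further estimates to reach multiplicative form. The fourth loses a large constant in the exponent. Kuszmaul's combinatorial proof \cite{kuszmaul} also determines the exponent only up to a constant factor, which matters here because the threshold is explicit.

\spara{Ratios of binomial probabilities.} The technique that we use is older than all of these, and we claim no credit for it. Bernoulli \cite{bernoulli} proved the law of large numbers by comparing each term of a binomial expansion with the term a fixed number of places nearer the center. Tail estimates based on consecutive ratios appear in Feller \cite[Section VI.3]{feller} and Bollob\'as \cite[Chapter 1]{bollobas}. Closest to our argument are Lov\'asz, Pelik\'an and Vesztergombi \cite[Section 3.8]{lpv}, who bound the tail for a fair coin by shifting it toward the center, and Nikulin \cite{nikulin}, who obtains exponential bounds by comparing neighboring blocks of binomial probabilities. Our observation is that a very crude form of this comparison, with the same factor at every step, already gives the theorem of \cite{ct} with its stated constant.

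\spara{Theoretical Preliminaries.} We write $\log$ for the natural logarithm. The only analytic fact that we need is that the convex function $t\mapsto(1+c)^t$ lies below its chord:
\begin{equation}
\label{eq:chord}
(1+c)^t\le 1+ct \qquad (c>0,\ 0\le t\le 1).
\end{equation}

\section{Digit Counts in Dense Subgraphs}
\label{sec:proof}

Fix a loopless graph $G=(V,E)$ on $n\ge3$ nodes, possibly with parallel edges. The null hypothesis $H_0$ says that the leading digits of the edge weights are independent, each equal to $d$ with probability $p_d$. For a nonempty set $S\subseteq V$, let $e(S)$ count the edges inside $S$, and let $X_{S,d}$ count those among them with leading digit $d$. Under $H_0$, the count $X_{S,d}$ is binomial with mean $p_de(S)$.

We state the theorem with the meaning of ``strongly concentrated'' that is used in its original proof.

\begin{theorem}[Chen and Tsourakakis \cite{ct}]
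\label{th:main}
Let $0<\epsilon<1$, $\delta=\min_d p_d$ and $C_\epsilon=\frac{36}{\delta\epsilon^2}$. Under $H_0$, with probability at least $1-\frac{9}{n^2-1}$, every set $S$ of average degree $\frac{2e(S)}{|S|}\ge C_\epsilon\log n$ satisfies
$$|X_{S,d}-p_de(S)|<\epsilon\, p_de(S)\qquad\text{for all } d=1,\ldots,9.$$
\end{theorem}

\begin{proof}
Fix such a set $S$ and a digit $d$. Put $k=|S|$, $m=e(S)$ and $\mu=p_dm$, so that $\epsilon^2\mu\ge18k\log n$. The probabilities $b_j=\Prob{X_{S,d}=j}=\binom mj p_d^j(1-p_d)^{m-j}$ satisfy
\begin{equation}
\label{eq:ratio}
\frac{b_{j+1}}{b_j}=\frac{\mu}{j+1}\cdot\frac{m-j}{m-\mu}\qquad(0\le j<m).
\end{equation}
If $j+1\le(1-\frac\epsilon2)\mu$, the first factor is at least $1+\frac\epsilon2$ and the second is at least $1$. If $j\ge(1+\frac\epsilon2)\mu$, the same is true of their reciprocals. So on either side of the interval $(1\pm\frac\epsilon2)\mu$, a unit step toward $\mu$ multiplies the probability by at least $1+\frac\epsilon2$.

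Call $j\in\{0,\ldots,m\}$ {\em bad} if $|j-\mu|\ge\epsilon\mu$. Slide each bad $j$ by $h=\lfloor\epsilon\mu/2\rfloor$ steps toward $\mu$, and call the result $j'$. Each value stays on its own side of the interval, so every step gains the factor above and the values $j'$ are distinct. Hence
\begin{equation}
\label{eq:slide}
\Big(1+\frac\epsilon2\Big)^{h}\sum_{j\text{ bad}}b_j\ \le\ \sum_{j\text{ bad}}b_{j'}\ \le\ 1.
\end{equation}
Since $\epsilon h\ge 9k\log n-1\ge 8k\log n$ and $(3/2)^8>e^3$, inequality \eqref{eq:chord} gives $(1+\frac\epsilon2)^h\ge(3/2)^{\epsilon h}\ge n^{3k}$. Thus $X_{S,d}$ is bad with probability at most $n^{-3k}$. There are nine digits and at most $n^k$ sets of size $k$, so the total failure probability is at most $9\sum_{k\ge1}n^{-2k}=\frac{9}{n^2-1}$.
\end{proof}

\spara{The value of $\delta$.} The smallest digit probability is $p_9=0.0457\ldots$, whereas \cite{ct} prints $0.048$. The printed value gives a slightly lower threshold, and the proof covers that threshold too. In that case $\epsilon^2\mu\ge17k\log n$, so $\epsilon h\ge7.5k\log n$, and we still have $(3/2)^{7.5}>e^3$.

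\smallskip

Chen and Tsourakakis score a set by its $\chi^2$ statistic per node,
$$\psi(S)=\frac1{|S|}\sum_{d=1}^9\frac{(X_{S,d}-p_de(S))^2}{p_de(S)},$$
and call it AntiBenford when $\psi(S)\gg e(S)/|S|$. As they observe, the conclusion of Theorem~\ref{th:main} puts the $d$-th summand below $\epsilon^2p_de(S)$. Summing over $d$ yields the guarantee against false alarms.

\begin{corollary}
Under $H_0$, with high probability every set $S$ of average degree at least $C_\epsilon\log n$ has $\psi(S)<\epsilon^2e(S)/|S|$. In particular, none of these sets is AntiBenford.
\end{corollary}

\spara{Sliding further.} The theorem in \cite{ct} asserts only that the failure probability is $o(1)$, so its proof is now complete. The original proof does give a faster rate, through the tail bound $2e^{-\epsilon^2\mu/3}$. A reader who wants this rate can slide the bad values all the way instead of halfway.

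\begin{proposition}
\label{prop:full}
Let $0<\epsilon<1$ and $\mu=p_de(S)>0$. Under $H_0$,
$$\Prob{|X_{S,d}-\mu|\ge\epsilon\mu}\le 2^{-(\epsilon^2\mu-\epsilon)/2}\le\sqrt2\,e^{-\epsilon^2\mu/3}.$$
Consequently the failure probability in Theorem~\ref{th:main} is $O(n^{-10})$.
\end{proposition}

\begin{proof}
By \eqref{eq:ratio}, a step toward $\mu$ that stops short of it by $r>0$ multiplies the probability by at least $1+r/\mu$. Put $a=\epsilon\mu$, and slide each bad value by $h=\lceil a\rceil-1$ steps. No value reaches $\mu$, so the results are distinct. By \eqref{eq:chord}, the $i$-th step gains a factor of at least $1+(a-i)/\mu\ge2^{(a-i)/\mu}$. With $f=a-h\in(0,1]$ we have
$$2\sum_{i=1}^h(a-i)=a^2-a+f(1-f)\ge a^2-a.$$
The total gain is therefore at least $2^{(\epsilon^2\mu-\epsilon)/2}$, and the first inequality follows as in \eqref{eq:slide}. The second holds because $\epsilon<1$ and $\log2>2/3$. Finally, a set that spans an edge has at least two nodes, so the union bound is at most $9\sqrt2\sum_{k\ge2}n^kn^{-6k}=O(n^{-10})$.
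\end{proof}

\section{Comparison}
\label{sec:comparison}

We compare complete proofs, counting the proof of any tail bound that they invoke. All three arguments below finish with a union bound over sets and digits. We write $X$ for $X_{S,d}$.

\spara{The original proof.} With the Chernoff bound proved as in \cite{mu}, the argument of \cite{ct} introduces the variable $e^{tX}$, factors its expectation, and estimates the factors by $1+y\le e^y$. For each tail it then applies Markov's inequality and optimizes over $t$. The resulting exponents are simplified by two calculus lemmas,
$$(1+\epsilon)\log(1+\epsilon)-\epsilon\ge\frac{\epsilon^2}3
\qquad\text{and}\qquad
(1-\epsilon)\log(1-\epsilon)+\epsilon\ge\frac{\epsilon^2}2.$$

\spara{The folklore shortcut.} The simplest variant that we know skips the optimization. It uses $1+y\le e^y$, together with $e^t\le1+t+t^2$ for $|t|\le1$, to get $\Mean{e^{t(X-\mu)}}\le e^{t^2\mu}$. It then applies Markov's inequality at $t=\epsilon/2$ and at $t=-\epsilon/2$. This still needs the exponential moment, its product formula, two analytic estimates and two applications of Markov's inequality.

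\spara{The present proof.} The proof of Theorem~\ref{th:main} introduces no auxiliary random variable and computes no moment. Its whole concentration step is \eqref{eq:slide}, which follows from arithmetic on the fraction \eqref{eq:ratio} and from the fact that probabilities sum to one. Its one analytic estimate, \eqref{eq:chord}, serves only to express the gain as a power of $n$.

The proof is therefore more elementary than both alternatives, and shorter than the original one written out in full. We do not claim that it takes fewer lines than the folklore shortcut, or than a proof that quotes the Chernoff bound without proving it.

\section{Conclusion}
\label{sec:conclusion}

The concentration theorem behind AntiBenford subgraphs follows, with its original threshold, from Bernoulli's comparison of binomial terms and a count of node sets. Benford's law enters only through its smallest probability $\delta$, so the argument applies equally to second digits, to pairs of leading digits, or to any other finite set of edge labels. It does rely on the counts being exactly binomial, as they are under $H_0$. For null models in which different edges follow different digit laws, exponential moments remain the more convenient tool.

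\end{document}
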